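# Every Nontrivial Continuous Stationary Point Is the Truth: Additive Models with Unknown Link, Independent Covariates and Many Weak Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse additive models with an unknown link are fitted by nonconvex optimization, which in general delivers only a stationary point. We describe these points for the squared loss, when the link is optimized over a suitable convex class of smooth functions, such as norm-bounded tanh networks. The link need not be monotone. First, for any bounded regression function, a population stationary point with continuous components and nonzero slope gives every independent noise variable a component that is exactly zero. Second, suppose that the model is correct, the covariates are independent with interval supports, and the true components are uniformly small and satisfy a Cramér-type condition. Then every such point that beats the constant predictor by a fixed margin is the true model, up to sign. No constant depends on the dimension. For bounded responses, analytic links and uniform covariates, we extend these results to the $\ell_{2,1}$-penalized bilevel estimator of Yuan et al. Under the conditions of the second result, every stationary point that beats the constant predictor by a fixed margin, is sufficiently sparse and has no near-jump selects no irrelevant variable. It also attains the known-link minimax rate up to logarithms. Examples show that neither continuity nor smallness can be dropped.

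## I. Introduction

Sparse additive models can be fitted by convex programs, and their minimax rates are known [1], [2]. Yuan, You, Chen, Zhang and Peng [3] add an unknown link,
$$Y=g\Big(\sum_{j=1}^p f_j(X_j)\Big)+\text{noise}.$$
Their method, GSAMUL, represents the components by B-splines with an $\ell_{2,1}$ penalty and the link by a multilayer perceptron (MLP). It updates the components on a training sample and the link on a validation sample. In their experiments it recovers the true functions and discards hundreds of added noise variables. Their theory addresses only the convergence of gradients to zero. This leaves open whether a stationary point estimates the right functions or selects the right variables.

Existing results do not answer this question. The rates of Horowitz and Mammen [4] concern a near-global minimizer. Isotron and its relatives [5], [6] need a monotone link and do not follow the gradient of the risk. The guarantees for all stationary points in [7], [8] treat parametric models with a known link.

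The closest work is that of Bietti, Bruna, Sanford and Song [9]; see also [10]. For a linear index and Gaussian covariates, they show that a critical point is either aligned with the true index or uncorrelated with it. Their proof uses the Hermite expansion of the risk. Bruna, Pillaud-Vivien and Zweig [11] treat spherically symmetric and nearly Gaussian designs with a known link. Separately, Jordan, Liu and Ruan [12] show that certain nonconvex kernel objectives remove noise variables automatically.

A central limit theorem cannot by itself transfer the Gaussian result. Even if the true index is nearly Gaussian, the fitted index need not be. Section V gives a linear-index model with independent covariates in which this produces a spurious local minimum. Our main observation is that nonparametric components rule out such points. Stationarity in the link forces the Lagrangian to have positive average curvature in the value of each component. Stationarity in the component of a noise variable forces it to be flat over the range of that component. The two conditions are compatible only if that range is a point.

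The contributions are as follows.

- **Variable selection without a model.** Stationary points with continuous components and nonzero slope exclude all independent noise variables (Theorem 1). Theorem 3 is a finite-sample version.
- **Global optimality.** For independent covariates and weak true components satisfying a Cramér-type condition, a continuous stationary point is either almost useless or exactly right (Theorem 2).
- **Rates for the bilevel scheme.** Under the further sampling assumptions of Section IV, three checks on the data certify that a stationary point has no false positives and attains the known-link rate up to logarithms. Points that pass the checks exist (Theorem 4).

These results describe the points at which an algorithm can stop. We do not prove that a particular algorithm beats the constant predictor or keeps its components free of jumps. The first task can be slow even for Gaussian covariates [13].

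**Table I. Settings of related guarantees.**

| Work | Link | Index | Covariates | Object studied |
|---|---|---|---|---|
| [4] | unknown | additive, fixed $p$ | general | near-global minimizer |
| [5], [6] | unknown, monotone | linear | bounded | a specific iteration |
| [7], [8] | known | linear | sub-Gaussian | stationary points |
| [9] | unknown | linear | Gaussian | stationary points |
| Theorems 2, 4 | unknown | sparse additive, weak components | independent | stationary points |

## II. Model and stationary points

### A. Problem formulation

Let $X\in[0,1]^p$, $EY^2<\infty$ and $m(X)=E[Y\mid X]$, with $|m|\le M$ for a constant $M\ge1$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product of random variables, and $\|\cdot\|_2$ for the Euclidean norm.

An *additive function* is a sum $F=\sum_j f_j(X_j)$ in which each $f_j$ is continuous on $[0,1]$. It is *centered* if $Ef_j(X_j)=0$ for every $j$. Put $F_{-j}=F-f_j(X_j)$. We call $X_j$ a *noise variable* if it has support $[0,1]$, is independent of the other covariates $X_{-j}$, and $m$ does not depend on it.

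**Assumption 1 (link class).** $\mathcal G$ is a convex set of $C^3$ functions on $\mathbb R$ with $\|g^{(k)}\|_\infty\le M$ for $0\le k\le3$. If $g\in\mathcal G$, $|a|\le1$ and $b\in\mathbb R$, then $g(a\,\cdot+b)\in\mathcal G$.

This assumption is in force throughout. For a suitable $M$ it covers the MLPs of arbitrary width
$$g(t)=\sum_k c_k\tanh(w_kt+b_k),\qquad \sum_k|c_k|\le M_1,\quad |w_k|\le M_2,\tag{1}$$
together with their locally uniform limits.

**Assumption 2 (weak components, with parameter $\eta$).** The $X_j$ are independent, each with support $[0,1]$. We have $m=g^*(F^*)$, where $g^*\in\mathcal G$ and $F^*=\sum_j f_j^*(X_j)$ is centered additive with $\|F^*\|=1$. With $\sigma_j=\|f_j^*\|$,
$$\|f_j^*\|_\infty\le\eta,\qquad \big|Ee^{itf_j^*(X_j)}\big|\le(1+t^2\sigma_j^2)^{-1/M}\quad\text{for all }j,\ t.\tag{2}$$

**Remark 1.** The second condition in (2) is invariant under rescaling of $f_j^*$. For uniform covariates and a suitable $M$, it holds whenever the nonzero components are multiples of finitely many nonconstant analytic functions, by van der Corput's lemma. If there are $s$ such components of comparable size, then $\eta=O(s^{-1/2})$. In general, (2) requires at least $\eta^{-2}$ active variables.

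### B. Stationary points of the population risk

For $g\in\mathcal G$ and additive $F$, put
$$r=m-g(F),\qquad \mu=Eg'(F)^2,\qquad \gamma_j=E[\,r\,g'(F)\mid X_j].$$
The *gain* over the constant predictor is
$$\operatorname{Var}Y-E(Y-g(F))^2=\operatorname{Var}m-\|r\|^2 .$$

We minimize the risk over $g\in\mathcal G$ and centered additive $F$ with $\|F\|=1$. Such a pair is *stationary* if, for some multiplier $\nu$,
$$E[r\,(\tilde g-g)(F)]\le0\quad\text{for all }\tilde g\in\mathcal G,\tag{3}$$
$$E[r\,g'(F)H]=\nu\langle F,H\rangle\quad\text{for all centered additive }H.\tag{4}$$
These are first-order conditions, so saddle points are included. The *reflection* $(g,F)\mapsto(g(-\,\cdot),-F)$ preserves both the predictor and stationarity.

## III. Analysis of the population risk

Constants $C,c>0$ depend only on $M$ and on the fixed margins $\tau$ or $\mu_0$ introduced below. The same holds for the rate at which an $o(1)$ term tends to zero. Nothing depends on $p$.

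### A. Noise variables are excluded

**Theorem 1.** *Let $m$ be any regression function with $|m|\le M$, and let $(g,F)$ be stationary with $\mu>0$. Then $f_j\equiv0$ for every noise variable $X_j$.*

The other covariates may be arbitrarily dependent. The proof uses two lemmas, which we state with error terms for later use. Given $\nu\in\mathbb R$, define
$$D=\mu-E[r\,g''(F)]+\nu .$$

**Lemma 1.** *Suppose that $\|F\|\le M$ and $E[r(\tilde g-g)(F)]\le\epsilon\le1$ for all $\tilde g\in\mathcal G$. Then*
$$D\ge\mu-C\epsilon^{1/3}-\big|\nu-E[r\,g'(F)F]\big| .$$

**Proof.** For $0<h\le1$, the class $\mathcal G$ contains
$$\tilde g(t)=\tfrac12g\big((1-h^2/2)t+h\big)+\tfrac12g\big((1-h^2/2)t-h\big),$$
which is one step of a discrete Ornstein–Uhlenbeck flow. Taylor's formula gives
$$\tilde g(t)-g(t)=\tfrac{h^2}{2}\big(g''(t)-tg'(t)\big)+O\big(h^3(1+t^2)\big).$$
Hence $E[r(g''(F)-Fg'(F))]\le2\epsilon/h^2+Ch$. Take $h=\epsilon^{1/3}$, or let $h\to0$ if $\epsilon=0$. ∎

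Let $\iota_j=\|m-E[m\mid X_{-j}]\|_\infty$, and let $\omega_j$ be the essential oscillation of $\gamma_j-\nu f_j$.

**Lemma 2.** *Let $X_j$ have support $[0,1]$ and be independent of $X_{-j}$, and let $Ef_j(X_j)=0$. Suppose that $D\ge\mu_0>0$. There is $c>0$ such that $\iota_j+\omega_j\le c$ implies*
$$\|f_j\|_\infty\le C(\iota_j+\omega_j).$$
*If in addition $\iota_j=0$, then $E[(\gamma_j-\nu f_j)f_j]\le0$.*

**Proof.** Put $\bar m=E[m\mid X_{-j}]$ and
$$\Gamma(b)=E\big[(\bar m-g(F_{-j}+b))\,g'(F_{-j}+b)\big]-\nu b .$$
Then $|\Gamma''|\le5M^2$. By independence, $\Gamma(f_j)$ is almost surely within $M\iota_j$ of $\gamma_j-\nu f_j$. Since $f_j$ is continuous and $X_j$ has full support, $\Gamma$ oscillates by at most $\omega'=\omega_j+2M\iota_j$ on the interval $J=f_j([0,1])$.

Independence also gives, for small $c$,
$$E\,\Gamma'(f_j(X_j))=-\mu+E[(\bar m-g(F))g''(F)]-\nu\le-D+M\iota_j\le-\mu_0/2 .$$
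So $\Gamma'(b_0)\le-\mu_0/2$ at some $b_0\in J$. Consequently $\Gamma'\le-\mu_0/4$ on $[b_0-\ell,b_0+\ell]$, where $\ell=\mu_0/(20M^2)$.

Choose $c$ so that $\omega'<\mu_0\ell/4$. Then $J$ contains neither of the points $b_0\pm\ell$, and therefore lies between them. Thus $\Gamma'\le-\mu_0/4$ on all of $J$, and $|J|\le4\omega'/\mu_0$. Since $0\in J$, the first claim follows.

If $\iota_j=0$, then $\gamma_j-\nu f_j=\Gamma(f_j)$ is a decreasing function of the centered variable $f_j$. This gives the second claim. ∎

**Proof of Theorem 1.** Taking $H=F$ in (4) gives $\nu=E[rg'(F)F]$. Lemma 1 then gives $D\ge\mu$. Taking $H=h(X_j)$ in (4) shows that $\gamma_j-\nu f_j$ is almost surely constant. Thus $\iota_j=\omega_j=0$, and Lemma 2 gives $f_j\equiv0$. ∎

### B. Nontrivial stationary points are exact

**Theorem 2.** *For every $M$ and $\tau>0$ there is $\eta_0=\eta_0(M,\tau)>0$ with the following property. Under Assumption 2 with $\eta\le\eta_0$, every stationary pair with gain at least $\tau$ satisfies, after a possible reflection,*
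$$f_j=f_j^*\ \text{ for all }j,\qquad g=g^*\ \text{ on the range of }F^* .$$

The fitted components are not assumed to be small or close to the truth. Both facts are consequences of stationarity.

In this subsection Assumption 2 holds, and $F$ is centered additive with $\|F\|=1$. We first show that a useful predictor has nonzero slope.

**Lemma 3.** *The gain is at most $2M\sqrt\mu+6M^2\eta$.*

**Proof.** The gain is at most $2\operatorname{Cov}(m,g(F))$. Let
$$m_j=E[m\mid X_1,\dots,X_j]-E[m\mid X_1,\dots,X_{j-1}].$$
Then $|m_j|\le2M\eta$, $\sum_j\|m_j\|^2\le M^2$ and $E[m_j\mid X_{-j}]=0$. Therefore
$$\operatorname{Cov}(m,g(F))=\sum_jE\big[m_j(g(F)-g(F_{-j}))\big]\le\sum_j\Big(\|m_j\|\,\|f_j\|\,\|g'(F_{-j})\|+M^2\eta\|f_j\|^2\Big).$$
Now use $\|g'(F_{-j})\|\le\sqrt\mu+M\|f_j\|$ and $\sum_j\|f_j\|^2=1$. ∎

The next two lemmas use standard tools: the leave-one-out expansion of Stein's method [14], and Fourier inversion. They express the approximate linearity of conditional means that is familiar from [15], [16].

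**Lemma 4.** *Suppose that $\eta\le\rho$ and $\max_j\|f_j\|_\infty\le\rho$. Let $\Theta=\Theta(F^*,F)$, where the function $\Theta$ and its derivatives up to order two are bounded by a constant. For centered additive $H$,*
$$E[H\Theta]=\langle H,F^*\rangle E\partial_1\Theta+\langle H,F\rangle E\partial_2\Theta+O(\rho\|H\|),\tag{5}$$
$$\big|E[H^2\Theta]-\|H\|^2E\Theta\big|\le C\|H\|\big(\rho\|H\|+|\langle H,F^*\rangle|+|\langle H,F\rangle|\big).\tag{6}$$

**Proof.** Write $H=\sum_jh_j$, $W_j=(f_j^*,f_j)$ and $w_j=(E\|W_j\|_2^2)^{1/2}$. Then $w_j\le2\rho$ and $\sum_j\|h_j\|w_j\le2\|H\|$.

Let $Z$ be a function of $X_{-j}$, and expand $\Theta$ at $(F^*_{-j},F_{-j})$. The constant term contributes nothing to $E[h_jZ\Theta]$, and the linear term factorizes by independence. Moving the gradient back to $(F^*,F)$ gives
$$E[h_jZ\Theta]=E[h_jW_j]^\top E[Z\nabla\Theta]+O(\rho\|h_j\|w_j\|Z\|).$$
Taking $Z=1$ and summing over $j$ proves (5).

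For (6), write $H^2=\sum_jh_j^2+\sum_jh_jH_{-j}$. Independence gives $E[h_j^2\Theta]=\|h_j\|^2(E\Theta+O(\rho))$. For the second sum take $Z=H_{-j}$. Replacing $E[H_{-j}\nabla\Theta]$ by $E[H\nabla\Theta]$ costs $O(\rho\|h_j\|^2)$. Summing over $j$ and using $\|E[H\nabla\Theta]\|_2\le C\|H\|$ proves (6). ∎

**Lemma 5.** *For small $\eta$, the index $F^*$ has a density $\pi$, which tends uniformly to the standard normal density as $\eta\to0$. For centered additive $H$ and almost every $u$,*
$$\big|E[H\mid F^*=u]\big|\,\pi(u)\le C\big(\eta\|H\|+|\langle H,F^*\rangle|\big).$$

**Proof.** Let $\varphi$ and $\varphi_{-j}$ be the characteristic functions of $F^*$ and $F^*_{-j}$. Put $\theta=1/(6M)$ and assume $\eta^2\le\theta$. Concavity gives $\log(1+t^2\sigma_i^2)\ge(\sigma_i^2/\theta)\log(1+\theta t^2)$. Since $\sum_{i\ne j}\sigma_i^2\ge1/2$, condition (2) yields
$$|\varphi(t)|\le|\varphi_{-j}(t)|\le(1+\theta t^2)^{-3}.$$
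Together with Lindeberg's bound $|\varphi(t)-e^{-t^2/2}|\le C\eta|t|^3$ and Fourier inversion, this proves the first claim.

Next,
$$E[He^{itF^*}]=\sum_j\Big(it\langle h_j,f_j^*\rangle+O(t^2\eta\|h_j\|\sigma_j)\Big)\varphi_{-j}(t),$$
and $|\varphi_{-j}-\varphi|\le\eta|t|\,|\varphi_{-j}|$. Hence
$$|E[He^{itF^*}]|\le C\big(|t|\,|\langle H,F^*\rangle|+t^2\eta\|H\|\big)(1+\theta t^2)^{-3}.$$
Fourier inversion proves the second claim. ∎

Write $\delta=\|F-F^*\|$. The first proposition shows that approximate stationarity brings a pair close to the truth. The second shows that, close to the truth, there is always a direction of descent.

**Proposition 1.** *Let $(g,F)$ have gain at least $\tau$. Suppose that, for some $\nu$ and $\epsilon$:*

- *(a) $E[r(\tilde g-g)(F)]\le\epsilon$ for all $\tilde g\in\mathcal G$;*
- *(b) $\omega_j\le\epsilon$ whenever $f_j\not\equiv0$;*
- *(c) $|E[rg'(F)H]-\nu\langle F,H\rangle|\le\epsilon$ for $H=F$ and $H=F^*$.*

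*Then $D\ge c$ for small $\eta+\epsilon$. After a possible reflection, $\max_j\|f_j\|_\infty$, $\delta$ and $\|r\|$ are all $o(1)$ as $\eta+\epsilon\to0$.*

**Proof.** Lemma 3 gives $\mu\ge c$. Lemma 1, with (a) and (c), then gives $D\ge c$. Since $\iota_j\le2M\eta$, Lemma 2 gives $\max_j\|f_j\|_\infty\le C(\eta+\epsilon)$.

We can therefore apply (5) to $\Theta(u,v)=(g^*(u)-g(v))g'(v)$. Here $E\partial_2\Theta=\nu-D$. Put $N=E\partial_1\Theta$. By (c),
$$\langle NF^*-DF,\,H\rangle=o(1)\quad\text{for }H=F\text{ and }H=F^*.$$
The numbers $N$, $\nu$ and $D$ are bounded, so $\|NF^*-DF\|=o(1)$. Since $D\ge c$ and both indices have norm one, $|N/D|=1+o(1)$. Thus $\delta=o(1)$ after a possible reflection. Finally,
$$\|r\|^2\le M\delta\|r\|+E[r(g^*-g)(F)],\tag{7}$$
so (a) gives $\|r\|=o(1)$. ∎

**Proposition 2.** *Let $\operatorname{Var}m\ge\tau$ and $g\in\mathcal G$. If $\eta$, $\max_j\|f_j\|_\infty$, $\delta$ and $\|r\|$ are below a sufficiently small constant, then*
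$$c\,(\delta+\|r\|)^2\le E[r(g^*-g)(F)]+E\big[r\,g'(F)\,(F^*-\langle F,F^*\rangle F)\big].\tag{8}$$

**Proof.** Here $o(1)$ refers to the four small quantities. Put $e=g^*-g$ and $H=F-F^*$. Since $\langle H,F\rangle=-\langle H,F^*\rangle=\delta^2/2$, estimate (6) becomes
$$E[H^2\Theta]=\delta^2(E\Theta+o(1)).\tag{9}$$

*Linearization.* We have $\|e(F^*)\|\le\|r\|+M\delta=o(1)$. By Lemma 5, $e=o(1)$ in $L^2[-T,T]$ for each fixed $T$. Since $|e''|\le2M$, it follows that $e'=o(1)$ uniformly on $[-T,T]$. Chebyshev's inequality then gives $\|e'(F^*)\|=o(1)$.

There are two exact expansions of the residual:
$$r=e(F^*)-g^{*\prime}(F^*)H-\xi_1H=e(F)-g'(F)H-\xi_2H,\tag{10}$$
where
$$\xi_1=\int_0^1g'(F^*+wH)\,dw-g^{*\prime}(F^*),\qquad \xi_2=\int_0^1g^{*\prime}(F^*+wH)\,dw-g'(F).$$
Each $\xi_i$ is a bounded function of $(F^*,F)$ with bounded first and second derivatives. Also $\|\xi_i\|\le\|e'(F^*)\|+2M\delta=o(1)$. Taking $\Theta=\xi_i^2$ in (9) gives $\|\xi_iH\|=o(1)\delta$.

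*The residual controls the index.* We have
$$\tau\le E(g^*(F^*)-g^*(0))^2\le\sup_{|t|\le T}g^{*\prime}(t)^2+4M^2/T^2 .$$
Thus $|g^{*\prime}|\ge c$ on an interval of length $c$ inside $[-C,C]$. By Lemma 5 we can choose a bump function $\chi$ on that interval with
$$0\le\chi\le(g^{*\prime})^2,\qquad \|\chi\|_{C^2}\le C,\qquad E\chi(F^*)\ge c .$$
Conditioning on $F^*$,
$$\|e(F^*)-g^{*\prime}(F^*)H\|^2\ge E[\chi(F^*)\operatorname{Var}(H\mid F^*)]=E[\chi(F^*)H^2]-E\big[\chi(F^*)E[H\mid F^*]^2\big].$$
The first term on the right is at least $(c-o(1))\delta^2$ by (9). The second is $o(1)\delta^2$ by Lemma 5. The first expansion in (10) now gives $\|r\|\ge c\delta$.

*Descent.* Multiply the second expansion in (10) by $r$ and take expectations:
$$\|r\|^2=E[r\,e(F)]-E[r\,g'(F)H]+o(1)\,\delta\|r\| .$$
Since $F^*-\langle F,F^*\rangle F=-H+\delta^2F/2$, the right side of (8) equals $\|r\|^2+o(1)\delta\|r\|$. Together with $\|r\|\ge c\delta$, this proves (8). ∎

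**Proof of Theorem 2.** A stationary pair satisfies the hypotheses of Proposition 1 with $\epsilon=0$. Also, $\operatorname{Var}m$ is at least the gain. So Proposition 2 applies when $\eta_0$ is small. The first term on the right of (8) is nonpositive by (3), and the second is zero by (4). Hence $\delta=\|r\|=0$. Independence and continuity give the stated equalities. ∎

## IV. Finite-sample analysis of the bilevel scheme

In this section $|Y|\le M$. We also assume that $\mathcal G$ is closed under locally uniform limits, and that $\|g^{(k)}\|_\infty\le M^{k+1}k!$ for all $g\in\mathcal G$ and all $k$. The closure of the MLP class (1) qualifies, by Cauchy's estimates.

### A. Stationary points of the penalized problem

Consider splines of degree $q\ge1$ with equally spaced knots on $[0,1]$. Let $\psi=(\psi_1,\dots,\psi_d)^\top$ be an $L^2[0,1]$-orthonormal basis of those with integral zero. Put $F_\alpha=\sum_j\alpha_j^\top\psi(X_j)$, and let $\operatorname{supp}\alpha=\{j:\alpha_j\ne0\}$.

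Let $\Pi$ be the $L^2[0,1]$ projection onto all the splines. We use the following standard bounds [17], [18], for splines $f$ and $1\le\beta\le q$:
$$\|f\|_\infty\le C\sqrt d\,\|f\|_{L^2},\qquad \operatorname{Lip}f\le Cd\|f\|_\infty,\qquad \|\Pi v\|_\infty\le C\|v\|_\infty,$$
$$\|v-\Pi v\|_\infty\le C\min\{d^{-1}\operatorname{Lip}v,\ d^{-\beta}\|v\|_{C^\beta}\}.$$
From now on constants may also depend on $q$ and $\beta$.

Let $P^{\rm tr}$ and $P^{\rm val}$ denote averages over i.i.d. training and validation samples, each of size $n\ge3$. The two samples may coincide. As in [3], the inner problem minimizes
$$\tfrac12P^{\rm tr}(Y-g(F_\alpha))^2+\lambda\sum_j\|\alpha_j\|_2\quad\text{subject to }\|\alpha\|_2=1,$$
and the outer problem minimizes the validation loss over the link, with $\alpha$ held fixed. Writing $F=F_\alpha$, define
$$\hat G_j=P^{\rm tr}[(Y-g(F))g'(F)\psi(X_j)],\qquad G_j=E[r\,g'(F)\psi(X_j)],\qquad \lambda_0^2=\frac{d\log^3n+\log p}{n}.$$

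We call $(g,\alpha)$, with $g\in\mathcal G$ and $\|\alpha\|_2=1$, an *empirical stationary point* if there are $\nu\in\mathbb R$ and $z_j\in\partial\|\alpha_j\|_2$ such that
$$P^{\rm val}[(Y-g(F))(\tilde g-g)(F)]\le\lambda_0^2\quad\text{for all }\tilde g\in\mathcal G,\tag{11}$$
$$\|\hat G_j-\nu\alpha_j-\lambda z_j\|_2\le\lambda_0\quad\text{for all }j.\tag{12}$$
It is *$(K,c_0)$-regular* if $|\operatorname{supp}\alpha|\le K$ and $\operatorname{Lip}f_j\le c_0d$ for all $j$.

**Remark 2.** The Lipschitz condition allows slopes that grow with the number of knots. It excludes only near-jumps at the scale of one knot interval. Condition (11) says that the outer problem, which is convex in $g$, has been solved approximately. For a network of fixed width it is a different requirement from a small gradient in the weights.

**Theorem 3.** *Let $m$ be arbitrary, and suppose that $\|F_\alpha\|\le M\|\alpha\|_2$ for all $\alpha$. Given $\tau>0$, there are $c_0,C_1>0$ such that the following holds with probability at least $1-1/n$ whenever*
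$$\lambda\ge C_1\sqrt K\,\lambda_0,\qquad K\sqrt d\,\lambda\le c_0 .$$
*Every $(K,c_0)$-regular empirical stationary point with $P^{\rm val}g'(F)^2\ge\tau$ has $\alpha_j=0$ for every uniformly distributed noise variable $X_j$.*

**Theorem 4.** *Given $\tau>0$, there are $\eta_0,c_0,C_1,C>0$, depending only on $M,\tau,\beta,q$, with the following property. Let $X$ be uniform on $[0,1]^p$, let Assumption 2 hold with $\eta\le\eta_0$, and let $\|f_j^*\|_{C^\beta}\le M$ for all $j$, where $1\le\beta\le q$. Put $S^*=\{j:f_j^*\not\equiv0\}$ and $s=|S^*|$. Suppose that*
$$d=\lceil n^{1/(2\beta+1)}\rceil,\qquad s\le K,\qquad \lambda\ge C_1\lambda_0,\qquad K\sqrt d\,\lambda\le c_0 .$$
*Then, with probability at least $1-1/n$, every $(K,c_0)$-regular empirical stationary point with*
$$P^{\rm val}(Y-g(F))^2\le P^{\rm val}(Y-P^{\rm val}Y)^2-\tau\tag{13}$$
*has $\operatorname{supp}\alpha\subseteq S^*$ and satisfies, after a possible reflection,*
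$$\|g(F)-m\|^2+\sum_j\|f_j-f_j^*\|^2+\|g(F^*)-g^*(F^*)\|^2\le Cs\lambda^2 .\tag{14}$$
*If $\operatorname{Var}m\ge2\tau$, such a point exists on the same event.*

**Remark 3.** For $\lambda=C_1\lambda_0$, the bound (14) is of order
$$s\,n^{-2\beta/(2\beta+1)}\log^3n+\frac{s\log p}{n}.$$
Up to logarithms, this is the minimax rate for sparse additive regression with the identity link [2]. If $\min_{j\in S^*}\sigma_j^2>Cs\lambda^2$, then $\operatorname{supp}\alpha=S^*$, and no thresholding step is needed.

### B. Proofs

We may assume $c_0\le1\le C_1$. Making $c_0$ small forces $n$ to be large. In Theorem 4 it also forces $d$ to be large. In the setting of that theorem, put $\Delta=\delta+\|r\|$.

**Lemma 6.** *In the setting of either theorem, the following bounds hold with probability at least $1-1/n$. They hold simultaneously for all sets $S$ of size $k\le3K$, all unit vectors $\alpha$ supported on $S$, and all $g,\tilde g\in\mathcal G$.*

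- *(i) $\|(\hat G-G)_S\|_2\le C\sqrt k\,\lambda_0$.*
- *(ii) $|(P^{\rm val}-E)[(Y-g(F))(\tilde g-g)(F)]|\le C\big(\sqrt k\,\lambda_0\|(\tilde g-g)(F)\|+k\lambda_0^2\big)$.*
- *(iii) The validation averages of $Y$, $Y^2$, $(Y-g(F))^2$ and $g'(F)^2$ are within $C\sqrt k\,\lambda_0$ of their means.*
- *(iv) In Theorem 4, if $S\supseteq S^*$, then $\max_{j\in S}\|\hat G_j-G_j\|_2\le C\lambda_0(1+\sqrt{kd}\,\Delta)$.*

**Proof.** Suppose that a class of functions bounded by $b\ge1$ has a uniform $1/n$-net of log-cardinality at most $Cnk\lambda_0^2$. Bernstein's inequality and a union bound give, for either sample average $P_n$,
$$|(P_n-E)h|\le C\big(\sqrt k\,\lambda_0\|h\|+b\,k\lambda_0^2\big)\tag{15}$$
throughout the class, except with probability $2e^{-nk\lambda_0^2}$. Summed over $k$ and over the classes below, these probabilities total less than $1/(2n)$.

On $[-T,T]$ with $T\ge1$, the class $\mathcal G$ has an $n^{-C}$-net in $C^1$ of log-cardinality $O(T\log^2n)$. To build it, discretize Taylor polynomials of degree $O(\log n)$ on $O(T)$ short intervals. Here $|F|\le C\sqrt{kd}$, and $|F^*|\le k$ when $S\supseteq S^*$. The choice of $S$ and of two unit vectors $\alpha,v$ supported on $S$ contributes $O(k\log p+kd\log n)$. The functions below are Lipschitz in these parameters, with constants polynomial in $n$. So (15) applies to them.

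Parts (ii) and (iii) follow directly. For (i), take $h=(Y-g(F))g'(F)F_v$. Then $\|h\|\le C$, $b=C\sqrt{kd}$ and $k\sqrt d\,\lambda_0\le3$.

For (iv), let $v$ be supported on group $j$, and split this $h$ as $h_1+h_2$ with $h_2=(Y-m)g'(F^*)F_v$. We have $\|h_1\|\le C\sqrt d\,\Delta$ and $|h_1|\le C\sqrt d$, so (15) gives the required bound for $h_1$.

By Bernstein's inequality, $|F^*|\le C\log n$ at every sample point, except with probability $n^{-2}$. Multiplying $h_2$ by $\mathbf 1\{|F^*|\le C\log n\}$ then changes neither its sample values nor its zero mean. The truncated class has a net of log-cardinality $O(\log p+d\log n+\log^3n)$. Applying (15) with $k=1$ bounds its deviation by $C\lambda_0$. ∎

We work on the event of Lemma 6.

**Proof of Theorem 3.** Let $S\supseteq\operatorname{supp}\alpha$ have size at most $2K$. Conditions (11) and (12), with Lemma 6, give
$$\sup_{\tilde g}E[r(\tilde g-g)(F)]\le Cc_0,\qquad \|(G-\nu\alpha)_S\|_2\le C\sqrt K\,\lambda\le Cc_0/\sqrt d .\tag{16}$$
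Taking the inner product with $\alpha$ gives $|\nu-E[rg'(F)F]|\le Cc_0$. In particular, $|\nu|\le C$.

Let $j\in\operatorname{supp}\alpha$, with $X_j$ uniform and independent of $X_{-j}$. Put $v_j=\gamma_j-\nu f_j$. The centered part of $\Pi v_j$ has coefficient vector $G_j-\nu\alpha_j$. By (16) and the spline bounds,
$$\omega_j\le Cc_0+Cd^{-1}\operatorname{Lip}v_j .\tag{17}$$
So far the only lower bound on $\lambda$ that we have used is $\lambda\ge\lambda_0$.

Now let $X_j$ be a noise variable. Then $v_j=\Gamma(f_j)$, with $\Gamma$ as in Lemma 2 and $|\Gamma'|\le C$. Regularity and (17) give $\omega_j\le Cc_0$. For small $c_0$, Lemma 6(iii) gives $\mu\ge\tau/2$, and Lemma 1 gives $D\ge\tau/4$. Lemma 2 therefore yields $(G_j-\nu\alpha_j)^\top\alpha_j\le0$.

On the other hand, (12) gives $(\hat G_j-\nu\alpha_j)^\top\alpha_j\ge(\lambda-\lambda_0)\|\alpha_j\|_2$. Since $\alpha_j\ne0$,
$$\lambda\le\lambda_0+\|\hat G_j-G_j\|_2 .\tag{18}$$
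For large $C_1$, this contradicts Lemma 6(i). ∎

**Proof of Theorem 4.** Let $a$ be the coefficient vector of $\sum_j\Pi f_j^*$, rescaled to have norm one. It is supported on $S^*$, and
$$\zeta:=\|F_a-F^*\|\le C\sqrt s\,d^{-\beta}\le C\sqrt s\,\lambda_0 .$$
Put $S=S^*\cup\operatorname{supp}\alpha$ and $k=|S|\le2K$.

*Step 1: the point is close to the truth.* By (13) and Lemma 6(iii), the gain is at least $\tau/2$. Estimates (16) and (17) remain valid. By independence,
$$\operatorname{Lip}v_j\le C(\operatorname{Lip}f_j+\operatorname{Lip}f_j^*),$$
so $\omega_j\le C(c_0+1/d)$ on $\operatorname{supp}\alpha$. Testing (16) against $\alpha$ and $a$ gives condition (c) of Proposition 1 with error $C(c_0+\zeta)$.

Hence Proposition 1 applies with $\epsilon=C(c_0+1/d)$. For small $c_0$ and $\eta_0$, we obtain $D\ge c$ and, after a possible reflection, the hypotheses of Proposition 2.

*Step 2: a first rate.* Let $u=a-(a^\top\alpha)\alpha$. Then $u^\top\alpha=0$, $\|u\|_2\le\Delta+\zeta$, and $F_u$ is within $\zeta$ of $F^*-\langle F,F^*\rangle F$. Condition (12) implies
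$$(\hat G-\lambda z)^\top u\le\sqrt k\,\lambda_0\|u\|_2 .\tag{19}$$
This is the only use of (12) in this step.

Since $a^\top\alpha>0$, we have $z_j^\top u_j=-(a^\top\alpha)\|\alpha_j\|_2\le0$ for $j\notin S^*$. Thus $z^\top u\le\sqrt s\,\|u\|_2$. Also $\|(g^*-g)(F)\|\le M\Delta$. Combining (8), (11), (19) and Lemma 6(i)–(ii) gives
$$c\Delta^2\le E[r(g^*-g)(F)]+G^\top u+M\zeta\Delta\le C(\sqrt s\,\lambda+\sqrt k\,\lambda_0)(\Delta+\zeta)+Ck\lambda_0^2 .$$
Therefore
$$\Delta\le C(\sqrt s\,\lambda+\sqrt k\,\lambda_0).\tag{20}$$

*Step 3: no false positives.* By (20), $\Delta\le C\sqrt K\,\lambda$. Applying Lemma 6(iv) to $S\cup\{j\}$ gives, for every $j$,
$$\|\hat G_j-G_j\|_2\le C\lambda_0(1+K\sqrt d\,\lambda)\le C\lambda_0 .\tag{21}$$
This constant does not depend on $C_1$. Any $j\in\operatorname{supp}\alpha\setminus S^*$ indexes a noise variable, and Step 1 allows us to apply Lemma 2 to it. We obtain (18), which contradicts (21) for large $C_1$.

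Hence $k=s$, and (20) gives $\Delta\le C\sqrt s\,\lambda$. This proves (14), because $\sum_j\|f_j-f_j^*\|^2=\delta^2$ and $\|(g-g^*)(F^*)\|\le M\Delta$.

*Step 4: existence.* Restrict all vectors to $S^*$. Put $\varrho=\sqrt{c_0/d}$ and
$$\mathcal W=\{w:\ w^\top a=0,\ \|w\|_2\le\varrho\}.$$
For $w\in\mathcal W$, $\max_j\|z_j\|_2\le1$ and $g\in\mathcal G$, set
$$\alpha=\frac{a+w}{\|a+w\|_2},\qquad V=(I-\alpha\alpha^\top)(\hat G-\lambda z).$$
Map $(w,z,g)$ to the set of triples $(\bar w,\bar z,\bar g)$ such that $\bar w$ is the projection of $w+V$ onto $\mathcal W$, each $\bar z_j$ lies in $\partial\|\alpha_j\|_2$, and $\bar g$ minimizes the validation loss at $\alpha$.

The class $\mathcal G$ is convex and compact under locally uniform $C^1$ convergence. The map has nonempty convex values and a closed graph. Such a self-map of a compact convex subset of a locally convex space has a fixed point [19].

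At a fixed point, (11) holds. Moreover $\delta\le\varrho+\zeta$ and $\max_j\|f_j\|_\infty\le C(\eta+\sqrt{c_0})$, while (7) and Lemma 6(ii) make $\|r\|$ small. So Proposition 2 applies.

The projection inequality gives $V^\top w\ge0$. Since $V\perp a+w$, we have $(\hat G-\lambda z)^\top u=V^\top a\le0$, which implies (19). Step 2 now gives
$$\|\alpha-a\|_2\le C\sqrt s\,\lambda\le Cc_0/\sqrt d .$$
For small $c_0$, it follows that $\|w\|_2<\varrho$. Hence $V$ is parallel to $a$. It is also orthogonal to $\alpha$, so $V=0$. This proves (12) on $S^*$. For $j\notin S^*$, independence gives $G_j=0$, and (21) lets us take $z_j=\hat G_j/\lambda$.

Finally, $K\ge s\ge\eta^{-2}$ gives $\sqrt{ds}\,\lambda\le c_0\eta$. Therefore
$$\operatorname{Lip}f_j\le Cd\,(\eta+\sqrt{ds}\,\lambda)\le C\eta d\le c_0d,$$
provided that $\eta_0$ is chosen after $c_0$. Condition (13) follows from $\operatorname{Var}m\ge2\tau$, the smallness of $\|r\|$ and Lemma 6(iii). ∎

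## V. Examples

Let the $X_j$ be independent and uniform, and put $U_j=\sqrt{12}\,(X_j-\tfrac12)$.

### A. One dominant component creates a spurious stationary point

Let $g^*=\tanh$ and $f_1^*=\kappa(\cos U_1-E\cos U_1)$, with $\kappa$ chosen so that $\sigma_1^2=1/2$. Spread the remaining variance over arbitrarily weak components. Let $\mathcal G$ be the full $C^3$ ball of a sufficiently large absolute radius. Consider
$$F=U_1,\qquad g(t)=E\tanh\big(\kappa(\cos t-E\cos U_1)+F^*_{-1}\big).$$
Then $g(F)=E[m\mid X_1]$, so (3) holds and $\gamma_1=0$. The residual is even in $U_1$ and $g'(F)$ is odd, so $\gamma_j=0$ for $j\ne1$. The pair is therefore stationary.

Its gain is $\operatorname{Var}E[m\mid X_1]$. This is bounded below by an absolute constant, because $t\mapsto E\tanh(t+F^*_{-1})$ has slope bounded below on bounded sets. Yet the fit omits every variable except $X_1$. Thus the smallness condition in Theorem 2 cannot be removed, even for a single component.

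### B. Jumps and fixed features admit noise variables

Let $F^*=s^{-1/2}\sum_{j\le s}U_j$, $g^*(t)=\cos\pi t$, and
$$\mathcal G=\{g:\|g^{(k)}\|_\infty\le5^k\text{ for all }k\ge0\}.$$
Put $Z=\operatorname{sign}U_{s+1}$. The pair
$$F=(F^*+Z)/\sqrt2,\qquad g(t)=-\cos(\sqrt2\,\pi t)$$
has $r=0$ and uses a noise variable. So continuity is needed in Theorems 1 and 2.

Now restrict the index to the linear family $F=\theta Z+\sum_{j\le s}b_jU_j$, with $\theta^2+\|b\|_2^2=1$. At $\theta=1/\sqrt5$ no link gives $r=0$. Indeed, comparing gradients in $U_1,\dots,U_s$ would force $\sum_jb_jU_j=\pm2F^*/\sqrt5$. Comparing $Z=1$ with $Z=-1$ would then give $\cos\pi(t+1)=\cos\pi t$ on an interval. By compactness, $\|r\|$ is bounded away from zero on the slice $\theta=1/\sqrt5$.

Replace $Z$ by a continuous, centered, unit-variance function of $X_{s+1}$ that is close to it in $L^2$. All risks change uniformly little. The minimum over $\theta\ge1/\sqrt5$ is then attained at some $\theta>1/\sqrt5$, and it is a local minimum of the linear-index problem. Its gain is close to $\operatorname{Var}m$.

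This local minimum is not global. If $r$ were zero, varying $X_{s+1}$ would give $g'(F)=0$, and $m$ would be constant. Hence, for every $s$, the analogues of Theorems 1 and 2 fail for a linear index in fixed independent features. The freedom to reshape each component is essential.

## VI. Conclusions

For additive models with a learned link, first-order stationarity has statistical consequences. With continuous components and nonzero slope, it excludes independent noise variables, whatever the bounded regression function. With independent covariates and weak true components satisfying (2), it leaves only the truth and predictors that barely improve on a constant. Under the assumptions of Section IV, these conclusions carry over to the penalized bilevel scheme at the known-link rate, up to logarithms. Dependent relevant covariates, dominant components, and the dynamics that lead to a nontrivial regular point are not covered by the recovery theorems and remain open.
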